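\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}

\newcommand\prf{\paragraph{Proof.}}
\newcommand\qed{\hfill$\square$\medskip}
\newcommand\K{\mathbf{K}}
\newcommand\Q{\mathbf{Q}}
\newcommand\Hg{\mathbf{H}}
\newcommand\m{\mathbf{m}}
\newcommand\ii{\mathbf{i}}
\newcommand\E{\mathbf{E}}
\newcommand\F{\mathbb{F}_2}
\newcommand\X{\mathcal{X}}
\newcommand\Tr{\mathrm{Tr}\,}
\newcommand\bmu{\boldsymbol{\mu}}
\newcommand\lem{\stackrel{\ast}{<}}

\begin{document}
\title{\vspace*{-3pc}On the Common Information Held by Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that quantum states can hold common information of classical strings that strings, given far more help, cannot hold. For every constant $C$ and infinitely many $k$, there are two strings of length $O(k)$ and an incompressible $k$ qubit state that is prepared exactly from either string with $k/C$ bits and qubits of help. Any string computed from each of them with at most $Ck$ bits of help is, up to a logarithmic term, no more complex than its total help. With logarithmic help and a vanishing error, we give a separation for strings of length $n$ and states of $n^{1/\delta}$ qubits, where $\delta$ tends to infinity arbitrarily slowly. Conversely, for all pairs of strings of length $n$, a common state of at most $n$ qubits with help $\ell\geq\log n$ can be replaced by a common string, at a cost of $O(\sqrt{n\ell})$ in help and in complexity.
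\end{abstract}

\section{Introduction}

Quantum algorithmic information theory asks what changes when descriptions are made of qubits. In \cite{Holevo73}, it was shown that $k$ qubits convey at most $k$ bits, and in \cite{Muller09}, that qubits do not shorten the description of a string. In \cite{Epstein21}, Epstein showed that a fixed measurement turns almost every pure state into noise. These results suggest that a state has nothing to say about strings that a string of the same size could not say. We show that this fails for two strings, and that it fails for states from which simple measurements obtain very little.

A string $z$ is common information of $x$ and $y$ if it can be computed from each of them with little help, that is, if the Kolmogorov complexities $\K(z/x)$ and $\K(z/y)$ are small. When $x$ and $y$ are independent, all of $z$ comes from the help. Up to a logarithmic term,
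\begin{equation}
\K(z)\leq\K(z/x)+\K(z/y).\label{eq:basic}
\end{equation}
In \cite{GacsKo73}, it was discovered that two strings can have large mutual information and almost no common information. We ask whether mutual information that cannot be written into a string can be written into a quantum state. The help now has two parts: bits that describe a subspace, and qubits that give a vector in it.\\

\noindent\textbf{Definition.} \textit{The help needed to prepare a pure state $\ket\psi$ from a string $y$ with error $\eta$ is
$$\Q^\eta(\ket\psi/y)=\min\{\K(P/y)+\log\Tr P:\bra\psi P\ket\psi\geq1-\eta\},$$
where $P$ ranges over orthogonal projections with complex rational entries. We write $\Q$ for $\Q^0$.}\\

The content of the state itself is measured by its G\'acs entropy $\Hg(\ket\psi)$, defined in Section \ref{sec:conv}. The main result gives two strings for which common strings obey (\ref{eq:basic}), while a common state violates it by an arbitrarily large factor.\\

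\noindent\textbf{Theorem.} \textit{For every $C$ and infinitely many $k$, there are strings $x,y$ of length $O(k)$ and a $k$ qubit state $\ket\psi$ with
$$\Hg(\ket\psi)\geq k-3,\qquad\Q(\ket\psi/x)\leq k/C,\qquad\Q(\ket\psi/y)\leq k/C,$$
such that every string $z$ with $\K(z/x),\K(z/y)\leq Ck$ has $\K(z)\leq\K(z/x)+\K(z/y)+O(\log k)$. The implied constants depend on $C$.}\\

Some bound on the help for $z$ is needed, since $z=x$ violates (\ref{eq:basic}) whenever $x$ and $y$ are dependent. The state holds a part of the mutual information, not all of it. Theorem \ref{thr:main} is the version for any fixed number $m$ of strings. There one $k$ qubit state shortens the description of each string by almost $k$ bits, and a string needs almost $mk$ bits to do the same.

Two more theorems concern smaller amounts of help, for strings of length at most $n$. Theorem \ref{thr:log} gives a separation with help $O(\log n)$ and a vanishing error. Its states have $n^{1/\delta}$ qubits, where $\delta\to\infty$ as slowly as one likes. Theorem \ref{thr:limit} is a converse for all pairs of strings, for states of at most $n$ qubits and error up to $1/3$. It implies that with help $o(n)$, states and strings hold the same amount of common information up to $o(n)$. So the help $k/C$ in the theorem above cannot be improved to $o(k)$.

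\section{Related Work}

Background on Kolmogorov complexity and common information can be found in \cite{ShenUsVe17}. In \cite{Muchnik98,ChernovMuRoShVe02}, common information was related to dense rectangles in bipartite graphs, and Lemma \ref{lmm:rect} is a form of that standard argument. In \cite{Razenshteyn11}, such rectangles were bounded using hypercontractivity. In \cite{RomashchenkoZi19}, mutual information was identified with the length of a secret key agreed on by public communication. To our knowledge, the common object in this line of work has always been a string. Qubit descriptions were introduced in \cite{BerthiaumeVaLa01}, and $\Q$ is a two-part variant of them. The entropy $\Hg$ is from \cite{Gacs01}. The self information of measurement outcomes is from \cite{Epstein21}, and Lemma \ref{lmm:self} adapts the main theorem of that paper to our states. That a state can hide from measurements most of what it holds is the locking effect of \cite{DiVincenzo04}.

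The closest earlier separation is in \cite{Gavinsky08}, which builds on \cite{BarYossefJaKe04}. There, a fingerprint state \cite{Buhrman01} of an $n$ bit string reveals the parity of an edge in a random matching, while a short classical message reveals almost nothing. Our states are products of fingerprints, and our hash buckets play the part of the matching. As noted in \cite{BertaFaSc17}, that protocol spends on the order of $\log n$ qubits for each bit learned. Common information requires almost every qubit to count. It also requires a bound on strings $z$ that depend on both inputs. The use of a high even moment to obtain such a two-sided bound is familiar from \cite{Raz05}.

The classical half of Theorem \ref{thr:log} follows the analysis of the short code in \cite{Barak15}, which rests on \cite{Bhattacharyya10}. The spectral step in Theorem \ref{thr:limit} is the argument of \cite{AroraBaSt15} that many large eigenvalues force a small set that does not expand. To apply it to arbitrary strings, we use the standard models of \cite{GacsTrVi01,VereshchaginSh17}.

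\section{Conventions}
\label{sec:conv}

Logarithms are binary, $[r]=\{1,\dots,r\}$, and $\|x\|$ is the length of a string $x$. We write $f\lem g$ for $f=O(g)$. The prefix complexity is $\K$, the universal semi-measure is $\m$, and $\ii(x:y)=\K(x)+\K(y)-\K(x,y)$. For strings of complexity $O(n)$, we use the standard relations
\begin{equation}
\ii(x:y)=\K(x)-\K(x/y)\pm O(\log n),\qquad\ii(x':y)\leq\ii(x:y)+\K(x'/x)+O(\log n).\label{eq:sym}
\end{equation}

A matrix is elementary if its entries have rational real and imaginary parts. Elementary matrices and finite sets are identified with their codes. A semi-density matrix is positive semi-definite with trace at most 1. Let $\bmu$ be the universal lower computable semi-density matrix on $k$ qubits, given $k$, and let $\Hg(\ket\psi)=-\log\bra\psi\bmu\ket\psi\geq0$. By the universality of $\bmu$ \cite{Gacs01}, every elementary semi-density matrix $\rho$ satisfies
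\begin{equation}
\bra\psi\rho\ket\psi\lem2^{\K(\rho)-\Hg(\ket\psi)}.\label{eq:univ}
\end{equation}
With $\rho=P/\Tr P$, this shows that preparing $\ket\psi$ from the empty string takes help at least $\Hg(\ket\psi)-O(1)$, even with error $1/3$. For a basis state and $\eta\leq1/3$, we have $\Q^\eta(\ket z/y)=\K(z/y)\pm O(1)$, because at most $\frac32\Tr P$ diagonal entries of $P$ reach $2/3$.

A POVM $E=\{E_o\}$ is a finite family of positive semi-definite matrices, indexed by strings, with sum $I$. It turns a state into the probability $E\ket\psi(o)=\bra\psi E_o\ket\psi$. Following \cite{Epstein21}, the information between probabilities is $\ii(p:p')=\log\sum_{o,o'}2^{\ii(o:o')}p(o)p'(o')$. We write $\ii_E$ when all complexities are conditioned on an elementary POVM $E$.

The density of a subset is its measure under the uniform probability, and $\|f\|_p=(\E|f|^p)^{1/p}$. The Euclidean norm of a vector $w$ is $|w|$. We use two forms of Bonami's inequality \cite[Chapter 9]{ODonnell14}. If $\chi$ is a uniform sign, $\varepsilon$ is real and $1\leq p\leq2$, then
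\begin{equation}
\|1+\varepsilon\chi\|_p\geq\sqrt{1+(p-1)\varepsilon^2}.\label{eq:two}
\end{equation}
If $f$ is a real polynomial of degree at most $t$ in independent uniform signs, then
\begin{equation}
\|f\|_4\leq3^{t/2}\|f\|_2.\label{eq:four}
\end{equation}
Both sides of (\ref{eq:four}) are unchanged if the signs are only $4t$-wise independent.

\section{Information}
\label{sec:info}

This section constructs strings that look independent to every string of bounded complexity. Fix $m$. Let $S_1,\dots,S_m$ be sets of strings of length at most $n$, and let $\pi$ be a rational probability on their product. Suppose that the sets and the table of $\pi$ have complexity $O(\log n)$. A tuple $\bar y$ is \textit{typical} if $\m(\bar y)\leq8\pi(\bar y)$. A tuple drawn from $\pi$ is typical with probability at least $7/8$.

\begin{lmm}
\label{lmm:rect}
If $(y_1,\dots,y_m)$ is typical and $\K(z)=O(n)$, then there are sets $B_i\subseteq S_i$ of density at most $2^{-\ii(z:y_i)+O(\log n)}$ with $\pi(B_1\times\dots\times B_m)\geq2^{-\K(z)-O(\log n)}$.
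\end{lmm}
\prf
Let $B_i=\{y\in S_i:\K(y/z)\leq\K(y_i/z)\}$. Then $|B_i|\leq2^{\K(y_i/z)}$ and $\K(y_i)\leq\log|S_i|+O(\log n)$, so the density bound follows from (\ref{eq:sym}). Let $B$ be the product of the $B_i$, and let $c=\lfloor-\log\pi(B)\rfloor$. Since $\bar y\in B$ is typical, $c=O(n)$. The restriction of $2^c\pi$ to $B$ is a semi-measure that is lower computable from $z$ and $O(\log n)$ more bits. So $2^{c-\K(z)-O(\log n)}\pi(\bar y)\leq\m(\bar y)\leq8\pi(\bar y)$, and $c\leq\K(z)+O(\log n)$.
\qed

We will add noise to a string by throwing its coordinates into $r$ buckets and flipping each bucket as a whole with probability $1/2$. The next lemma shows that this noise erases most of any $a$ bits of knowledge, when $a$ is much smaller than $r$.

\begin{lmm}
\label{lmm:moment}
Let $\Omega$ be a finite set, let $A\subseteq\F^\Omega$ have density $\alpha\geq2^{-a}$, and let $f=1_A/\alpha$. For $h:\Omega\to[r]$ and $u\in\F^\Omega$, let $g(h,u)=\E_bf(u+b\circ h)$, with $b$ uniform in $\F^r$. Then for uniform $h$ and $u$ and every integer $q\geq2$,
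$$\|g\|_q\leq4\cdot2^{4^{q+1}qa^2/r}.$$
\end{lmm}
\prf
We have $\E g^q=\E\prod_{l=1}^qf(X_l)$, where $X_l=u+b_l\circ h$ and $b_1,\dots,b_q$ are independent. Fix $b_1,\dots,b_q$, and let
$$\eta=\max_{\emptyset\neq S\subseteq[q]}\Big|\frac1r\sum_{c\in[r]}(-1)^{\sum_{l\in S}b_l(c)}\Big|,\qquad p=1+3\cdot2^q\eta.$$
The columns $(X_1(i),\dots,X_q(i))$, $i\in\Omega$, are now independent. In each column every bit is uniform, and every nonempty sum of bits has bias at most $\eta$.

Suppose $p\leq2$. We claim that $\E\prod_lf_l(X_l)\leq\prod_l\|f_l\|_p$ for all nonnegative $f_1,\dots,f_q$. If $|\Omega|=1$, we may scale so that $f_l(t)=1+\varepsilon_l(-1)^t$, with $\varepsilon=\max_l|\varepsilon_l|\leq1$. Expanding the product and using (\ref{eq:two}),
$$\E\prod_lf_l(X_l)\leq1+2^q\eta\varepsilon^2=1+\tfrac13(p-1)\varepsilon^2\leq\sqrt{1+(p-1)\varepsilon^2}\leq\prod_l\|f_l\|_p.$$
For larger $\Omega$, apply this to the last column with the other columns fixed, and then apply induction to the functions $x'\mapsto\|f_l(x',\cdot)\|_p$. This proves the claim.

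Since $\|f\|_p=\alpha^{1/p-1}\leq2^{a(p-1)}$, we get $\E_{h,u}\prod_lf(X_l)\leq2^{qa(p-1)}$. This also holds when $p>2$, because $f\leq2^a$. The bound equals $e^{\lambda\eta}$, with $\lambda=3q2^qa\ln2$. For random $b_1,\dots,b_q$, each average in the definition of $\eta$ is a mean of $r$ independent uniform signs. So $\E g^q\leq\E e^{\lambda\eta}\leq2^{q+1}e^{\lambda^2/2r}$. Take $q$th roots and use $\frac92\ln2<4$.
\qed

Fix an integer $C\geq2$ and let $q=64C^2$. Let $d$ be a multiple of $4C$ so large that
\begin{equation}
4^{q+2}qC^2/d\leq1/(32C),\qquad\log(e(d^2+1))/d\leq1/(4C).\label{eq:d}
\end{equation}
For a large integer $j$, let
$$k=jd,\qquad\Omega=[j]\times\{0,1\}^d,\qquad N=|\Omega|,\qquad r=jd^2,\qquad v=k/(4C),\qquad a=2Ck.$$
Until the end of Section \ref{sec:measure}, implied constants depend on $C$ and $m$. Thus $N=O(k)$.

A \textit{seed} consists of a function $h:\Omega\to[r]$ and vectors $\xi_1,\dots,\xi_{2^v}\in\F^\Omega$. Its \textit{noise} is the distribution $\nu$ of $b\circ h+\xi_t$, for uniform $b\in\F^r$ and $t\in[2^v]$. Seeds are too long to be used directly, so we select a list of them. As $|\nu^{\otimes q}|\leq1$, the average of $\nu^{\otimes q}$ over $2^{5qN}$ independent uniform seeds has expected squared distance at most $2^{-5qN}$ from the average over all seeds. Fix the first list of $2^{5qN}$ seeds whose squared distance is at most $2^{-5qN}$. It is computable from $j$ and $C$.

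Let $X$ be uniform in $\F^\Omega$. A \textit{view} of $X$ is a pair $Y=(s,u)$, where $s$ is a uniform index in the list, and $u$ is $X$ plus a sample of the noise of the $s$th seed. So $Y$ is a uniform string of length $(5q+1)N$. Given $Y$, the vector $X+u$ is distributed as that noise. Let $Y_1,\dots,Y_m$ be views that are independent given $X$.

\begin{lmm}
\label{lmm:product}
For large $j$, if $B_1,\dots,B_m$ have densities $\beta_1,\dots,\beta_m$, then
$$\Pr[Y_1\in B_1,\dots,Y_m\in B_m]\leq2^m\beta_1\cdots\beta_m+m2^{-2Ck}.$$
\end{lmm}
\prf
Let $A$ have density $\alpha\geq2^{-a}$, and let $f$ and $g$ be as in Lemma \ref{lmm:moment}. By (\ref{eq:d}), $\|g\|_q\leq4\cdot2^{v/8}$. For a seed and a vector $u$, let
$$G=\sum_w\nu(w)f(u+w)=2^{-v}\sum_tg(h,u+\xi_t).$$
First let $u$ be uniform and the seed be uniform among all seeds. For fixed $h$ and $u$, the variables $g(h,u+\xi_t)-1$ are independent and identically distributed, with mean 0. In the $q$th power of their sum, only terms with at most $q/2$ distinct indices can have nonzero mean. There are at most $2^{vq/2}(q/2)^q$ of these. As $q$ is even, H\"older's inequality gives
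$$\|G-1\|_q\leq(q/2)2^{-v/2}\|g-1\|_q\leq4q2^{-3v/8}.$$

Now $\E_u(G-1)^q$ is the inner product of $\nu^{\otimes q}$ with the vector $\Phi(w_1,\dots,w_q)=\E_u\prod_l(f(u+w_l)-1)$. Since $|f-1|\leq2^N$ everywhere, $|\Phi|\leq2^{3qN/2}$. So drawing the seed from the list changes $\E(G-1)^q$ by at most $2^{-qN}$. As a function of the view $Y$, then, $\|G-1\|_q\leq4q2^{-3v/8}+2^{-N}\leq2^{-v/8}=2^{-a/q}$ for large $j$. If $B$ has density $\beta\geq2^{-a}$, H\"older's inequality gives
$$\Pr[X\in A,Y\in B]=\alpha\,\E[1_BG]\leq\alpha\big(\beta+\beta^{1-1/q}2^{-a/q}\big)\leq2\alpha\beta.$$

If some $\beta_i<2^{-a}$, the lemma is trivial. Otherwise the last inequality shows that each set $\{x:\Pr[Y\in B_i\mid X=x]>2\beta_i\}$ has density less than $2^{-a}$. For $x$ outside these $m$ sets, the event in the lemma has probability at most $\prod_i2\beta_i$ given $X=x$.
\qed

\section{States}

A basis state of $k$ qubits is a tuple $\omega=(\omega_1,\dots,\omega_j)$ of $d$ bit strings. Let $1_\omega\in\F^\Omega$ be the indicator of $\{(1,\omega_1),\dots,(j,\omega_j)\}$. For $x\in\F^\Omega$, let $Z_x\ket\omega=(-1)^{x\cdot1_\omega}\ket\omega$, and
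$$\ket{\psi_x}=2^{-k/2}\sum_\omega Z_x\ket\omega=\bigotimes_{i=1}^j\Big(2^{-d/2}\sum_{c\in\{0,1\}^d}(-1)^{x(i,c)}\ket c\Big).$$
This is a product of states of constant size. As the vectors $1_\omega$ are distinct, $\E\ket{\psi_X}\bra{\psi_X}=2^{-k}I$.

\begin{prp}
\label{prp:inc}
If a random state has $\E\ket\psi\bra\psi=2^{-k}I$, then $\Hg(\ket\psi)\geq k-3$ with probability at least $7/8$.
\end{prp}
\prf
We have $\E2^{-\Hg(\ket\psi)}=2^{-k}\Tr\bmu\leq2^{-k}$. Apply Markov's inequality.
\qed

Given $h:\Omega\to[r]$, put two basis states in the same \textit{class} if they have the same multiset of buckets $\{h(1,\omega_1),\dots,h(j,\omega_j)\}$. By (\ref{eq:d}), the number of classes is at most
\begin{equation}
\binom{r+j-1}{j}\leq\big(e(d^2+1)\big)^j\leq2^v.\label{eq:classes}
\end{equation}
The sign $(-1)^{(b\circ h)\cdot1_\omega}$ depends only on $b$ and the class of $\omega$. This is the source of the separation. The vector $b$ has $r=kd$ random bits, far more than the state has qubits, but it moves the state only within a subspace of $v$ qubits.

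\begin{lmm}
\label{lmm:prep}
If $y$ is a view of $x$, then $\Q(\ket{\psi_x}/y)\leq2v+O(\log k)$.
\end{lmm}
\prf
Write $y=(s,u)$ and $x=u+\xi_t+b\circ h$, where $h$ and $\xi_t$ belong to the $s$th seed. Let $P_h$ be the projection onto the vectors that are constant on each class. It is elementary, its trace is at most $2^v$, and its range contains $\ket{\psi_{b\circ h}}$. So $\ket{\psi_x}$ is in the range of $P=Z_{u+\xi_t}P_hZ_{u+\xi_t}$. Since $P$ is computed from $y$, $t$ and $j$, we have $\K(P/y)\leq v+O(\log k)$.
\qed

\section{Measurements}
\label{sec:measure}

A simple measurement of $\ket{\psi_X}$ has little self information. On the other hand, a measurement that is told the rest of a view recovers almost $k$ missing bits of it.

\begin{lmm}
\label{lmm:self}
With probability at least $7/8$, every elementary POVM $E$ satisfies
$$\ii_E(E\ket{\psi_X}:E\ket{\psi_X})\leq j\log9+\K(E)+O(1).$$
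\end{lmm}
\prf
Let $p_x=E\ket{\psi_x}$ and $\tau_o=2^{-k}\Tr E_o\lem\m(o/E)$. As a function of $x$, the number $p_x(o)$ has mean $\tau_o$, and is a sum of squares of real polynomials of degree at most $j$ in the signs $(-1)^{x(i,c)}$. By (\ref{eq:four}) and the triangle inequality, $\|p_X(o)\|_2\leq3^j\tau_o$. By the Cauchy--Schwarz inequality,
$$\E\,2^{\ii_E(p_X:p_X)}\lem\sum_{o,o'}\frac{\m(o,o'/E)}{\m(o/E)\m(o'/E)}\,9^j\tau_o\tau_{o'}\lem9^j.$$
Sum over $E$ with weights $2^{-\K(E)}$ and apply Markov's inequality.
\qed

\begin{lmm}
\label{lmm:decode}
There is an algorithm that, given $k$, maps strings to POVMs with algebraic entries and has the following property. For large $j$, if $y$ is a view of $x$, then some string of length $\|y\|-k+3v$ is mapped to a POVM that outputs $y$ on $\ket{\psi_x}$ with probability at least $1-2^{-v}$.
\end{lmm}
\prf
Write $y=(s,u)$ and $x=u+\xi_t+b\circ h$, and let $k'=k-2v$. A linear map $\Lambda:\F^{k'}\to\F^\Omega$ gives each basis state $\omega$ a label $\sigma=\Lambda^T1_\omega$. Let $p(c,\sigma)$ be the joint distribution of the class and the label of a uniform $\omega$, and let $\kappa_c=2^{k'}\sum_\sigma p(\sigma|c)^2$. For a uniform $\Lambda$, two distinct basis states have the same label with probability $2^{-k'}$. So $\E\kappa_c\leq1+2^{k'}/|c|$, where $|c|=2^kp(c)$ is the size of the class. By (\ref{eq:classes}), some $\Lambda$ has $\sum_cp(c)\kappa_c\leq1+2^{-v}$. Take the first such map, which is computable from $h$.

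Let $\ket{c,\sigma}$ be the normalized uniform superposition of the basis states with class $c$ and label $\sigma$, or 0 if there are none. For $w\in\F^{k'}$, let
$$\ket{\phi_{c,w}}=2^{-k'/2}\sum_\sigma(-1)^{w\cdot\sigma}\ket{c,\sigma},\qquad E_w=\sum_c\ket{\phi_{c,w}}\bra{\phi_{c,w}}.$$
The sum of the $E_w$ is a projection, so one more outcome completes them to a POVM. The state $\ket{\psi_{\Lambda w+b\circ h}}$ equals $\sum_{c,\sigma}\pm(-1)^{w\cdot\sigma}\sqrt{p(c,\sigma)}\ket{c,\sigma}$, where the sign $\pm$ does not depend on $\sigma$. On this state, the outcome is $w$ with probability
$$\sum_cp(c)\,2^{-k'}\Big(\sum_\sigma\sqrt{p(\sigma|c)}\Big)^2\geq\sum_c\frac{p(c)}{\kappa_c}\geq\frac1{1+2^{-v}}\geq1-2^{-v}.$$
The first step is H\"older's inequality in the form $(\sum\sqrt{p})^2\sum p^2\geq1$ for a probability $p$, and the second is convexity.

Since this probability exceeds $1/2$ for every $w$, the map $\Lambda$ is injective. Write $u=u'+\Lambda w$, where $u'$ is the first vector in the coset of $u$ modulo the image of $\Lambda$. The string consists of $s$, $t$, and the $N-k'$ bit index of this coset. The measurement applies $Z_{u'+\xi_t}$, which turns $\ket{\psi_x}$ into $\ket{\psi_{\Lambda w+b\circ h}}$. It then measures $w$ and outputs $(s,u'+\Lambda w)$.
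\qed

\begin{thr}
\label{thr:main}
Let $C,m\geq2$ be integers. There is a $d$ such that for every sufficiently large multiple $k$ of $d$, there are strings $y_1,\dots,y_m$ of length $O(k)$ and a $k$ qubit state $\ket\psi$ with the following properties.
\begin{enumerate}
\item[(a)] $\Hg(\ket\psi)\geq k-3$, and $\Q(\ket\psi/y_i)\leq k/C$ for each $i$.
\item[(b)] Every string $z$ with $\K(z)\leq Ck$ has $\sum_i\ii(z:y_i)\leq\K(z)+O(\log k)$.
\item[(c)] For each $i$, a string of length at most $\K(y_i)-(1-1/C)k$ describes a POVM that outputs $y_i$ on $\ket\psi$ with probability at least $1-2^{-k/(4C)}$.
\item[(d)] Every elementary POVM $E$ has $\ii_E(E\ket\psi:E\ket\psi)\leq k/C+\K(E)$.
\end{enumerate}
\end{thr}
\prf
Draw $X,Y_1,\dots,Y_m$ as in Section \ref{sec:info}. Each of the following four events has probability at least $7/8$: the tuple $(Y_1,\dots,Y_m)$ is typical; $\K(Y_i)\geq\|Y_i\|-\log(8m)$ for all $i$; $\Hg(\ket{\psi_X})\geq k-3$; and the event of Lemma \ref{lmm:self}. Take $x,y_1,\dots,y_m$ in all four, and let $\ket\psi=\ket{\psi_x}$.

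Since $k/C=4v$, part (a) follows from Lemma \ref{lmm:prep} and part (c) from Lemma \ref{lmm:decode}. Since $k/C\geq4j$, part (d) follows from Lemma \ref{lmm:self}. For part (b), Lemmas \ref{lmm:rect} and \ref{lmm:product} give
$$2^{-\K(z)-O(\log k)}\leq2^{-\sum_i\ii(z:y_i)+O(\log k)}+m2^{-2Ck}.$$
When $\K(z)\leq Ck$ and $k$ is large, the last term is at most half of the left side.
\qed

Part (b) is the inequality satisfied by independent strings. If $C\geq m$, it shows that a string which saves $(1-1/C)k$ bits on every $y_i$, as the state does in part (c), has complexity at least $(1-1/C)mk-O(\log k)$. Each measurement in part (c) uses its own copy of the state, so there is no conflict with the Holevo bound. The theorem in the introduction is the following case.

\begin{cor}
For every $C$ and infinitely many $k$, there are strings $x,y$ of length $O(k)$ and a $k$ qubit state with $\Hg(\ket\psi)\geq k-3$ and $\Q(\ket\psi/x),\Q(\ket\psi/y)\leq k/C$, such that $\K(z/x),\K(z/y)\leq Ck$ implies $\K(z)\leq\K(z/x)+\K(z/y)+O(\log k)$.
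\end{cor}
\prf
We may assume $C$ is a positive integer. Apply Theorem \ref{thr:main} with $m=2$ and the constant $4C$. By (\ref{eq:sym}) and part (b), the inequality holds for all $z$ with $\K(z)\leq4Ck$. Suppose $\K(z)>4Ck$ and $\K(z/x),\K(z/y)\leq Ck$. Then $\K(z)=O(k)$. Let $z'$ be the first $3Ck$ bits of the shortest program for $z$ that halts first. Then $\K(z')=3Ck\pm O(\log k)$ and $\K(z'/z)=O(\log k)$. The inequality for $z'$ gives $3Ck\leq2Ck+O(\log k)$, which is false for large $k$.
\qed

\section{Logarithmic Help}

Common information is often defined with help $O(\log n)$. To reach this precision, we let the signs of the state be the values of a polynomial, and we replace buckets by affine subspaces. From now on, implied constants are absolute.

We use the following form of the main theorem of \cite{Bhattacharyya10}. For $\phi:\F^k\to\F$, let $\mathrm{wt}(\phi)$ be the least number of points at which $\phi$ differs from a polynomial of degree less than $k-\delta$. There is an absolute constant $\gamma_0>0$ such that, for a uniform affine subspace $F$ of codimension $\delta$,
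\begin{equation}
\Pr\Big[\sum_{\omega\in F}\phi(\omega)=1\Big]\geq\gamma_0\min\{2^{-\delta}\mathrm{wt}(\phi),1\}.\label{eq:test}
\end{equation}

\begin{thr}
\label{thr:log}
There is a constant $\gamma>0$ with the following property. Let $k$ be a sufficiently large power of two, let $\delta$ be an integer with $3\leq\delta\leq\log k$, and let $n=k^\delta$. There are strings $x,y$ of length at most $n$ and a $k$ qubit state with
$$\Hg(\ket\psi)\geq k-3,\qquad\Q(\ket\psi/x)=O(\log n),\qquad\Q^{1/k^5}(\ket\psi/y)=O(\log n),$$
such that every string $z$ has $\K(z/x)+\K(z/y)\geq\gamma\min\{\K(z),2^\delta\log k\}-O(\log n)$.
\end{thr}
\prf
Let $L=\log k$ and $M=2^\delta L$. Let $\mathcal P$ be the space of polynomial functions $\F^k\to\F$ of degree at most $\delta$. Independently and uniformly, draw $X\in\mathcal P$, affine subspaces $F_1,\dots,F_M$ of codimension $\delta$, and $b\in\F^M$. Let
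$$u=X+\sum_ib_i1_{F_i},\qquad Y=(F_1,\dots,F_M,u),\qquad\ket{\psi_X}=2^{-k/2}\sum_\omega(-1)^{X(\omega)}\ket\omega.$$
Both $X$ and $Y$ are uniform on their ranges. For large $k$, a polynomial takes at most $n/3$ bits and the subspaces take $M\delta(k+1)\leq n/2$ bits. Also $\E\ket{\psi_X}\bra{\psi_X}=2^{-k}I$.

Call a point \textit{heavy} if it lies in more than $6L$ of the subspaces. A given point is heavy with probability at most $\binom M{6L}2^{-6L\delta}\leq(e/6)^{6L}\leq k^{-6}$. By Markov's inequality and Proposition \ref{prp:inc}, there is a typical pair $(x,y)$ for which $\ket\psi=\ket{\psi_x}$ has entropy at least $k-3$ and the heavy points have density at most $k^{-5}$.

The projection $\ket\psi\bra\psi$ is computed from $x$, $k$ and $\delta$. Given $y$, group the points that are not heavy by the set of indices $i$ for which they lie in $F_i$. There are at most $(eM/6L)^{6L}\leq n^6$ groups, and $x+u$ is constant on each. Let $P$ project onto the span of the vectors $\sum_{\omega\in c}(-1)^{u(\omega)}\ket\omega$, one for each group $c$. Then $P\ket\psi$ is $\ket\psi$ with its heavy points removed. This proves the bounds on $\Q$.

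We now bound rectangles. Let $Tf(Y)=\E[f(X)\mid Y]$. The characters of $\mathcal P$ are $\chi_\phi(x)=(-1)^{\sum_\omega\phi(\omega)x(\omega)}$, where $\phi$ is taken modulo the dual code, which consists of the polynomials of degree less than $k-\delta$. The function $T\chi_\phi$ equals $\chi_\phi(u)$ if $\phi$ sums to 0 on every $F_i$, and is 0 otherwise. So distinct characters have orthogonal images, and by (\ref{eq:test}),
$$\|T\chi_\phi\|_2^2\leq\exp\big(-\gamma_0L\min\{\mathrm{wt}(\phi),2^\delta\}\big).$$

Let $A$ and $B$ have densities $\alpha$ and $\beta$, and let $t\leq2^{\delta-2}$ be a positive integer. Write $1_A=f+f'$, where $f$ collects the characters with $\mathrm{wt}(\phi)\leq t$. Then $f$ is a polynomial of degree at most $t$ in the signs $(-1)^{X(\omega)}$. These signs are $4t$-wise independent, because the dual code has distance $2^{\delta+1}$. By (\ref{eq:four}), $\|f\|_4^2\leq3^t\E[1_Af]\leq3^t\alpha^{3/4}\|f\|_4$. So $\|Tf\|_4\leq\|f\|_4\leq3^t\alpha^{3/4}$, and by H\"older's inequality,
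$$\Pr[X\in A,Y\in B]=\E[1_BTf]+\E[1_BTf']\leq3^t(\alpha\beta)^{3/4}+e^{-\gamma_0Lt/2}(\alpha\beta)^{1/2}.$$

Let $\Delta=\K(z/x)+\K(z/y)$. If $\Delta>n$ there is nothing to prove, so assume $\Delta\leq n$, and thus $\K(z)=O(n)$. Lemma \ref{lmm:rect} and (\ref{eq:sym}) give a rectangle of probability at least $2^{-\K(z)-O(\log n)}$ with $\alpha\beta\leq2^{\Delta-2\K(z)+O(\log n)}$. So for $\Delta'=\Delta+c_0\log n$, with a large constant $c_0$,
$$2\leq3^t2^{\Delta'-\K(z)/2}+2^{\Delta'}e^{-\gamma_0Lt/2}\qquad\text{for all integers }1\leq t\leq2^{\delta-2}.$$
Let $t=\lceil2\Delta'/(\gamma_0L)\rceil$. If $t\leq2^{\delta-2}$, then the last term is at most 1, and $\K(z)\leq2\Delta'+4t=O(\Delta')$. Otherwise $\Delta'\geq\gamma_02^\delta L/8$.
\qed

If $\delta\to\infty$, then $2^\delta\log k$ grows faster than $\log n$. So every common string with help $O(\log n)$ has complexity $O(\log n)$, while the common state has entropy at least $n^{1/\delta}-3$. If $\delta=\log k$, then $k=2^{\sqrt{\log n}}$, and a common string of complexity $k$ needs help $\Omega(k)$.

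\section{Limits}

This section shows that a common state is bounded by the mutual information, and that it can be traded for a string. No randomness is assumed of $x$ and $y$. In its place we use the following fact about the standard models of algorithmic statistics \cite{GacsTrVi01,VereshchaginSh17}.

\begin{lmm}
\label{lmm:model}
Let $P$ and $P'$ be strings of complexity $O(n)$. After possibly exchanging them, there is a finite set $\X\ni P$ with $\K(\X/P),\K(\X/P')=O(\log n)$ and $\K(\X)+\log|\X|\leq\K(P)+O(\log n)$.
\end{lmm}
\prf
Run all programs in parallel, and list the strings of complexity at most $\K(P)$ as they are found. The list has some length $W\leq2^{\K(P)}$. Cut it into consecutive blocks whose sizes are the powers of two in the binary expansion of $W$, largest first. Let $\X$ be the block of $P$, let $2^s$ be its size, and let $\tau$ be the time at which it is completed. The block ends at position $c2^s$, where $c=\lfloor W/2^s\rfloor$.

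The set $\X$ is computed from $\K(P)$, $s$ and $c$, so $\K(\X)\leq\K(P)-s+O(\log n)$. The position of $P$ and the number $s$ determine $c$. So $\X$ and $\tau$ have complexity $O(\log n)$ given $P$. Define $\tau'$ in the same way for $P'$, and assume $\tau\leq\tau'$. From $P'$ and $O(\log n)$ bits we compute $\tau'$, and then the length of the first list at time $\tau'$. That length is between $c2^s$ and $W$, so it determines $c$, and hence $\X$.
\qed

\begin{thr}
\label{thr:limit}
Let $x,y$ have length at most $n$, where $n\geq2$, and let $\ket\psi$ have at most $n$ qubits. Let $\ell$ be an integer with $\log n\leq\ell\leq n$, and suppose $\Q^{1/3}(\ket\psi/x),\Q^{1/3}(\ket\psi/y)\leq\ell$.
\begin{enumerate}
\item[(a)] $\Hg(\ket\psi)\leq\ii(x:y)+O(\ell)$.
\item[(b)] For every integer $1\leq t\leq n$, there is a string $z$ with
$$\K(z/x),\K(z/y)\leq n/t+O(\ell),\qquad\K(z)\geq\Hg(\ket\psi)-n/t-O(t\ell).$$
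\end{enumerate}
\end{thr}
\prf
Let $P$ and $P'$ be projections that attain the bounds for $x$ and $y$. Their ranks are at most $R=2^\ell$ and their complexities are at most $n+O(\ell)$. By symmetry we may assume that Lemma \ref{lmm:model} gives a set $\X\ni P$. Delete the members of $\X$ that are not projections of rank at most $R$ on the space of $\ket\psi$. The bounds of the lemma still hold.

Let $\Sigma$ be the sum of the members of $\X$, and let $D$ be the least power of two with $D\geq10^4\bra\psi\Sigma\ket\psi$. Then $D\geq1$, and by (\ref{eq:univ}) applied to $\Sigma/(R|\X|)$,
\begin{equation}
\log D\leq\K(P)-\Hg(\ket\psi)+O(\ell)\leq n+O(\ell).\label{eq:D}
\end{equation}
The matrix $G=(I+\Sigma/D)^{-1}$ damps the directions shared by many members of $\X$. For projections $U,V$ of rank at most $R$, let $\kappa(U,V)=\Tr(UGVG)/R\geq0$. This is the inner product of the matrices $G^{1/2}UG^{1/2}/\sqrt R$ and $G^{1/2}VG^{1/2}/\sqrt R$, which have Euclidean norm at most 1. The eigenvalues of $G\Sigma G$ are at most $D$, so
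\begin{equation}
\sum_{U\in\X}\kappa(U,V)\leq D.\label{eq:rows}
\end{equation}

Next we bound $\kappa(P,P')$ from below. We have $|(I-G)\ket\psi|^2\leq\bra\psi(I-G)\ket\psi\leq\bra\psi\Sigma\ket\psi/D\leq10^{-4}$. Let $\ket\phi$ and $\ket{\phi'}$ be the normalizations of $P\ket\psi$ and $P'\ket\psi$. Each is a multiple of $\ket\psi$, with coefficient at least $\sqrt{2/3}$, plus an orthogonal vector of norm at most $\sqrt{1/3}$. Expanding,
$$|\bra\phi G\ket{\phi'}|\geq\tfrac23(1-10^{-4})-2\cdot10^{-2}-\tfrac13\geq\tfrac14.$$
Thus $\kappa(P,P')=|PGP'|^2/R\geq\theta_0$, where $\theta_0=1/(16R)$.

Let $\mathcal N=\{U\in\X:\kappa(U,P')\geq\theta_0\}$. It contains $P$, it has complexity $O(\log n)$ given $P'$, and $|\mathcal N|\leq D/\theta_0$ by (\ref{eq:rows}). So $\K(P/P')\leq\K(P)-\Hg(\ket\psi)+O(\ell)$. By (\ref{eq:sym}), $\Hg(\ket\psi)\leq\ii(P:P')+O(\ell)\leq\ii(x:y)+O(\ell)$. This is part (a).

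For part (b), we first replace $P'$ by a member of $\X$. Greedily choose a maximal $J\subseteq\mathcal N$ whose distinct members have $\kappa<\theta$, where $\theta=\theta_0^2/2$. The sum of the vectors that represent $J$ has norm at least $\theta_0|J|$. So $\theta_0^2|J|^2\leq|J|+\theta|J|^2$, and $|J|\leq1/\theta$. Some $V\in J$ has $\kappa(P,V)\geq\theta$. This follows from maximality if $P\notin J$, and from $\kappa(P,P)\geq\theta_0^2$ if $P\in J$. We have $\K(\X,P/x)=O(\ell)$ and $\K(\X,V/y)=O(\ell)$.

Apply Lemma \ref{lmm:cover} of the appendix to $\kappa$ on $\X$, with $N=O(n)$. It covers the pairs having $\kappa\geq\theta$ by rectangles $S\times T$ with
$$\log|S|\leq\big(1+\tfrac1{2t}\big)\log D+O(t\ell),$$
so that each member of $\X$ lies in a side of at most $D^{1/t}2^{O(\ell)}$ rectangles. The values of $\kappa$ are rational, so such a cover can be found by exhaustive search from $\X$ and $O(\log n)$ bits. Take a rectangle $S\times T$ that contains $(P,V)$, and let $z$ be the code of $S$.

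The rectangle is given by its index among those with $P\in S$, or by its index among those with $V\in T$. By (\ref{eq:D}), $\K(z/x)$ and $\K(z/y)$ are at most $n/t+O(\ell)$. Finally, using (\ref{eq:D}) again,
$$\K(P)\leq\K(z)+\log|S|+O(1)\leq\K(z)+\K(P)-\Hg(\ket\psi)+n/t+O(t\ell).$$
\qed

With $t=\lceil\sqrt{n/\ell}\rceil$, all the losses in part (b) are $O(\sqrt{n\ell})$. So upper bounds on common information that hold with precision $o(n)$ also hold for these states. With $\ell=O(\log n)$ and $t$ a small multiple of $n/\ell$, a common state of entropy $\Omega(n)$ yields a common string with help $O(\log n)$, whose complexity is any desired constant fraction below 1 of that entropy. For logarithmic help, we leave open the range between the subpolynomial sizes of Theorem \ref{thr:log} and linear size.

\appendix
\section{Covering Large Inner Products by Rectangles}

This section proves the covering used in Theorem \ref{thr:limit}. Each rectangle is found by the method of \cite{AroraBaSt15}.

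\begin{lmm}
\label{lmm:cover}
Let $N,t\geq1$ be integers, let $D\geq1$, and let $0<\theta\leq1$. Let $\kappa$ be a positive semi-definite matrix of order at most $2^N$, with nonnegative entries, diagonal entries at most 1, and row sums at most $D$. Let
$$\sigma=\frac{\theta^2D^{-1/(2t)}}{16(N+1)^4}.$$
Then the pairs $(i,i')$ with $\kappa(i,i')\geq\theta$ can be covered by rectangles $S\times T$ with $|S|\leq4\sigma^{-2t-1}$, so that each index lies in a side of $O(N^3/\sigma^2)$ rectangles.
\end{lmm}
\prf
Regard the uncovered pairs as the edges of a bipartite graph, and let $W>0$ be their number. Let $\zeta=1/(2(N+1)^2)$. We describe a round that covers at least $\sigma^2\zeta W/32$ of them, using rectangles whose left sides are disjoint and whose right sides are disjoint. There are at most $2^{2N}$ pairs, so $O(N^3/\sigma^2)$ rounds suffice.

Group the vertices of positive degree by rounding their degrees up to a power of two. Some left group $V_1$ and right group $V_2$, with rounded degrees $d_1$ and $d_2$, span at least $2\zeta W$ edges. They satisfy $d_1|V_1|,d_2|V_2|\leq2W$. During the round we delete vertices from $V_1$ and $V_2$. We claim that while they span at least $\zeta W$ edges, there are nonempty $S\subseteq V_1$ and $T\subseteq V_2$, with $|S|\leq4\sigma^{-2t-1}$, that span at least $\sigma^2(d_1|S|+d_2|T|)/32$ edges. Select this rectangle and delete $S$ and $T$, which removes at most $d_1|S|+d_2|T|$ edges. When the process stops, at least $\zeta W$ edges have been removed, and at least a $\sigma^2/32$ fraction of them are covered.

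It remains to prove the claim. Let $A$ be the current $V_1\times V_2$ adjacency matrix, and let $B=AA^T/(d_1d_2)$. It is positive semi-definite, with nonnegative entries and row sums at most 1. Let $\Gamma$ be the restriction of $\kappa$ to $V_1$, and write $\kappa(i,i')=w_i\cdot w_{i'}$ with $|w_i|\leq1$. By the Cauchy--Schwarz inequality,
$$\theta\zeta W\leq\sum_{i'\in V_2}w_{i'}\cdot\sum_{i\in V_1}A_{ii'}w_i\leq\big(|V_2|\,d_1d_2\Tr B\Gamma\big)^{1/2}.$$
So $\Tr B\Gamma\geq(\theta^2\zeta^2/4)|V_1|$. Since $\Tr\Gamma\leq|V_1|$, Jensen's inequality in the eigenbasis of $B$ gives $\Tr B^{2t}\Gamma\geq(\theta^2\zeta^2/4)^{2t}|V_1|$. The eigenvalues of $\Gamma$ are at most $D$, so $\Tr B^{2t}\geq\sigma^{2t}|V_1|$. By the power mean inequality,
$$\Tr B^{2t+1}\geq\sigma\Tr B^{2t}\geq\sigma^{2t+1}|V_1|.$$

Let $f_c$, $c\in V_1$, be the columns of $B^t$. Each is nonnegative with sum at most 1. Let $\beta=\sigma^{2t+1}/4$, and obtain $g_c$ from $f_c$ by setting the entries below $\beta$ to 0. Then $g_c$ has at most $1/\beta$ nonzero entries, and $f_c^TBf_c-g_c^TBg_c\leq2(f_c-g_c)^TBf_c\leq2\beta$. Hence
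$$\sum_cg_c^TBg_c\geq\Tr B^{2t+1}-2\beta|V_1|\geq\frac\sigma2\Tr B^{2t}\geq\frac\sigma2\sum_c|g_c|^2.$$
The left side is positive, so some nonzero $g=g_c$ has $g^TBg\geq\sigma|g|^2/2$. Write each product $g(i)g(l)$ as the smaller factor times the larger. The Cauchy--Schwarz inequality then gives
$$\sum_{i,l}B_{il}\min\{g(i)^2,g(l)^2\}\geq\frac{(g^TBg)^2}{2|g|^2}\geq\frac{\sigma^2}8|g|^2.$$
Let $S_\lambda=\{i:g(i)^2>\lambda\}$. The left side is $\int_0^\infty1_{S_\lambda}^TB1_{S_\lambda}d\lambda$, and $|g|^2=\int_0^\infty|S_\lambda|d\lambda$. So some nonempty $S=S_\lambda$ has $1_S^TB1_S\geq\sigma^2|S|/8$, and $|S|\leq1/\beta$.

Let $e(i')$ be the number of neighbors of $i'\in V_2$ in $S$. We have shown that $\sum_{i'}e(i')^2\geq\sigma^2d_1d_2|S|/8$. Let $T=\{i':e(i')\geq\sigma^2d_2/16\}$. Since $\sum_{i'}e(i')\leq d_1|S|$, the vertices outside $T$ contribute at most $\sigma^2d_1d_2|S|/16$ to the sum of squares. Since $e(i')\leq d_2$, the sets $S$ and $T$ span at least $\sigma^2d_1|S|/16$ edges. By the definition of $T$, they also span at least $\sigma^2d_2|T|/16$ edges. The average of these two bounds is the claim.
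\qed

\begin{thebibliography}{99}
\small
\bibitem{AroraBaSt15} S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. \textit{Journal of the ACM}, 62(5), 2015.

\bibitem{BarYossefJaKe04} Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis. Exponential separation of quantum and classical one-way communication complexity. In \textit{STOC}, 2004.

\bibitem{Barak15} B. Barak, P. Gopalan, J. H{\aa}stad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. \textit{SIAM Journal on Computing}, 44(5), 2015.

\bibitem{BertaFaSc17} M. Berta, O. Fawzi, and V. B. Scholz. Quantum-proof randomness extractors via operator space theory. \textit{IEEE Transactions on Information Theory}, 63(4), 2017.

\bibitem{BerthiaumeVaLa01} A. Berthiaume, W. van Dam, and S. Laplante. Quantum Kolmogorov complexity. \textit{Journal of Computer and System Sciences}, 63(2), 2001.

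\bibitem{Bhattacharyya10} A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman. Optimal testing of Reed--Muller codes. In \textit{FOCS}, 2010.

\bibitem{Buhrman01} H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf. Quantum fingerprinting. \textit{Physical Review Letters}, 87:167902, 2001.

\bibitem{ChernovMuRoShVe02} A. Chernov, An. Muchnik, A. Romashchenko, A. Shen, and N. Vereshchagin. Upper semi-lattice of binary strings with the relation ``$x$ is simple conditional to $y$''. \textit{Theoretical Computer Science}, 271, 2002.

\bibitem{DiVincenzo04} D. DiVincenzo, M. Horodecki, D. Leung, J. Smolin, and B. Terhal. Locking classical correlations in quantum states. \textit{Physical Review Letters}, 92:067902, 2004.

\bibitem{Epstein21} S. Epstein. On the algorithmic content of quantum measurements. arXiv:2102.03905, 2021.

\bibitem{Gacs01} P. G\'acs. Quantum algorithmic entropy. \textit{Journal of Physics A}, 34, 2001.

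\bibitem{GacsKo73} P. G\'acs and J. K\"orner. Common information is far less than mutual information. \textit{Problems of Control and Information Theory}, 2(2), 1973.

\bibitem{GacsTrVi01} P. G\'acs, J. Tromp, and P. Vit\'anyi. Algorithmic statistics. \textit{IEEE Transactions on Information Theory}, 47(6), 2001.

\bibitem{Gavinsky08} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. \textit{SIAM Journal on Computing}, 38(5), 2008.

\bibitem{Holevo73} A. S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. \textit{Problems of Information Transmission}, 9(3), 1973.

\bibitem{Muchnik98} An. A. Muchnik. On common information. \textit{Theoretical Computer Science}, 207, 1998.

\bibitem{Muller09} M. M\"uller. On the quantum Kolmogorov complexity of classical strings. \textit{International Journal of Quantum Information}, 7(4), 2009.

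\bibitem{ODonnell14} R. O'Donnell. \textit{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Raz05} R. Raz. Extractors with weak random seeds. In \textit{STOC}, 2005.

\bibitem{Razenshteyn11} I. Razenshteyn. Common information revisited. arXiv:1104.3207, 2011.

\bibitem{RomashchenkoZi19} A. Romashchenko and M. Zimand. An operational characterization of mutual information in algorithmic information theory. \textit{Journal of the ACM}, 66(5), 2019.

\bibitem{ShenUsVe17} A. Shen, V. Uspensky, and N. Vereshchagin. \textit{Kolmogorov Complexity and Algorithmic Randomness}. American Mathematical Society, 2017.

\bibitem{VereshchaginSh17} N. Vereshchagin and A. Shen. Algorithmic statistics: forty years later. In \textit{Computability and Complexity}, LNCS 10010. Springer, 2017.
\end{thebibliography}

\end{document}
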